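# Projection onto the exponential cone: a short proof of the univariate reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Friberg showed that, outside three cases with closed-form solutions, the Euclidean projection onto the exponential cone is determined by the unique root of an explicit function on an explicit interval. We give a short proof. The equality case of $e^x\ge 1+x$ puts the roots on this interval in one-to-one correspondence with the Moreau decompositions of the given point, so there is exactly one root. No limits, endpoint values or monotonicity are needed for this. A single differentiation then shows that the function has a positive derivative throughout the interval.

**keywords:** *projection, exponential cone, Moreau decomposition, root-finding.*

## 1 Introduction

Conic optimization expresses constraints on exponentials, logarithms and entropies through the *exponential cone*. This is the closed convex cone

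$$K=\{(t,s,r)\mid s>0,\ t\ge se^{r/s}\}\ \cup\ \{(t,0,r)\mid t\ge0,\ r\le0\}.\tag{1}$$

First-order solvers such as [5, 8] repeatedly project onto it, that is, given $v_0=(t_0,s_0,r_0)\in\mathbb R^3$ they solve

$$\min\{\|v-v_0\|_2\mid v\in K\}.\tag{2}$$

Parikh and Boyd [9] list closed-form solutions for three classes of inputs. Friberg [3, Theorem 4.2] proved that for every other input, (2) amounts to finding the unique root of a function $h$ on an interval $(l,u)$. The function, the interval and the formulas that recover the projection are all due to him, and we use them unchanged.

The proof in [3] first checks that a root gives the projection. It then establishes the root by studying $h$. Two lemmas determine the sign of $h$ at finite endpoints, asymptotics handle infinite endpoints, and a perturbation of $t_0$ yields monotonicity. A derivation in the opposite direction, from the projection to the root by way of normal cones, is mentioned there but left out as lengthy.

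Our observation is that this opposite direction takes only a few lines, and that it replaces the entire study of $h$. Since the projection exists, so does the root. The qualitative properties of $h$ in [3, Theorem 4.5] are then no longer needed for the main theorem. We recover them afterwards from a formula for $h'$.

The geometry behind the argument is known. Lindstrom, Lourenço and Pong [6, Section 4.1] determine the faces of $K$, Li and Fukuda [4, Proposition 2.2] tabulate its normal cones, and inequality (8) below is an instance of the Fenchel–Young inequality. We prove the part we need directly. Among later work on projections, Lin, Xiong, Ge and Ye [5] extend Friberg's method to diagonally rescaled cones, also starting from the Moreau decomposition. Briceño-Arias and Vivar-Vargas [1] treat general perspective cones through a different reduction, with two scalar equations involving proximity operators. Our numbering and comparison of proofs refer to the January 2021 version of [3]. We have not compared with its journal version or with the proofs in the appendix of [5].

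Section 2 recalls the optimality conditions, and Section 3 describes their solutions outside the closed-form cases. Section 4 proves the reduction and the properties of $h$.

## 2 Optimality conditions

We use two standard facts, both of which also underlie [3]. The first is the description [2, Theorem 4.3.3] of the polar cone $K^\circ=\{w\mid w^Tv\le0\text{ for all }v\in K\}$, namely

$$K^\circ=\{(t,s,r)\mid r>0,\ -t\ge re^{s/r-1}\}\ \cup\ \{(t,s,0)\mid t\le0,\ s\le0\}.\tag{3}$$

The second is Moreau's theorem [7], valid for every nonempty closed convex cone. For each $v_0$, the *Moreau system*

$$v_0=v_p+v_d,\qquad v_p\in K,\qquad v_d\in K^\circ,\qquad v_p^Tv_d=0\tag{4}$$

has exactly one solution, and it consists of the projections of $v_0$ onto $K$ and $K^\circ$. We write $v_p=(t_p,s_p,r_p)$ and $v_d=(t_d,s_d,r_d)$.

For completeness, here is the usual proof. As $K$ is closed, it has a point $v_p$ nearest to $v_0$. Put $v_d=v_0-v_p$. Comparison with $v_p+\varepsilon w$ for $w\in K$ and $\varepsilon\downarrow0$ gives $v_d\in K^\circ$, and comparison with $(1\pm\varepsilon)v_p$ gives $v_p^Tv_d=0$. Conversely, any solution of (4) satisfies $\|v_0-w\|_2^2\ge\|v_d\|_2^2+\|v_p-w\|_2^2$ for all $w\in K$, so $v_p$ is the only nearest point of $K$. The same holds with the two cones exchanged.

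The closed-form cases of [9] are as follows. The projection onto $K$ is $v_0$ if $v_0\in K$, it is $0$ if $v_0\in K^\circ$, and it is $(\max(t_0,0),0,r_0)$ if $r_0,s_0\le0$. The remaining inputs form the set

$$\mathcal F=\{v_0\in\mathbb R^3\mid v_0\notin K,\ \ v_0\notin K^\circ,\ \ \max(r_0,s_0)>0\}.\tag{5}$$

## 3 Complementary pairs

The following lemma shows that the parametrization of [3, Lemma 4.1] is necessary as well as sufficient.

**Lemma 3.1.** *Let $v_0\in\mathcal F$. A pair $(v_p,v_d)$ solves (4) if and only if $v_p+v_d=v_0$ and*

$$v_p=a\,(e^\rho,\ 1,\ \rho),\qquad v_d=b\,(-e^{-\rho},\ 1-\rho,\ 1)\tag{6}$$

*for some $a,b>0$ and $\rho\in\mathbb R$.*

*Proof.* The vectors (6) lie in $K$ and $K^\circ$ by (1) and (3), and their inner product is $ab(-1+1-\rho+\rho)=0$. This proves sufficiency.

Conversely, let $(v_p,v_d)$ solve (4). Neither vector is zero, because $v_0\notin K\cup K^\circ$. We have $s_p,r_d\ge0$, and (1) and (3) rule out each way for one of them to vanish.

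- If $s_p=r_d=0$, then $s_0=s_d\le0$ and $r_0=r_p\le0$, contrary to (5).
- If $s_p>0=r_d$, then $t_p>0$, while $t_d,s_d\le0$ are not both zero. Hence $v_p^Tv_d=t_pt_d+s_ps_d<0$.
- If $r_d>0=s_p$, then $t_d<0$, while $t_p\ge0$ and $r_p\le0$ are not both zero. Hence $v_p^Tv_d=t_pt_d+r_pr_d<0$.

So $a=s_p$ and $b=r_d$ are positive. With $\rho=r_p/a$ and $\sigma=1-s_d/b$, membership in the two cones reads

$$t_p\ge ae^\rho,\qquad -t_d\ge be^{-\sigma}.\tag{7}$$

Multiplying these inequalities and using $e^x\ge1+x$, we obtain

$$0=v_p^Tv_d=t_pt_d+ab\,(1+\rho-\sigma)\ \le\ ab\,\big(1+\rho-\sigma-e^{\rho-\sigma}\big)\ \le\ 0.\tag{8}$$

Equality in the last step forces $\sigma=\rho$. Equality in the preceding step forces equality in both parts of (7), since their right-hand sides are positive. This is (6). □

## 4 The root-finding problem

Given $v_0$, put $q(\rho)=\rho^2-\rho+1\ge 3/4$ and define

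$$a(\rho)=\frac{(\rho-1)r_0+s_0}{q(\rho)},\qquad b(\rho)=\frac{r_0-\rho s_0}{q(\rho)},\tag{9}$$

$$h(\rho)=a(\rho)e^\rho-b(\rho)e^{-\rho}-t_0,$$

together with the bounds

$$l=\begin{cases}1-s_0/r_0&\text{if }r_0>0,\\-\infty&\text{otherwise,}\end{cases}\qquad u=\begin{cases}r_0/s_0&\text{if }s_0>0,\\ \infty&\text{otherwise.}\end{cases}$$

**Theorem 4.1** (Friberg [3, Theorem 4.2]). *Let $v_0\in\mathcal F$. Then the interval $(l,u)$ is nonempty and contains exactly one root $\rho$ of $h$. The solution of the Moreau system (4) is given by (6) with this $\rho$ and with $a=a(\rho)$, $b=b(\rho)$. Conversely, the root is obtained from that solution as $\rho=r_p/s_p=1-s_d/r_d$.*

*Proof.* Insert (6) in $v_p+v_d=v_0$. The last two coordinates give

$$a+(1-\rho)b=s_0,\qquad \rho a+b=r_0.\tag{10}$$

This linear system has determinant $q(\rho)>0$, and its solution is (9). The first coordinate then gives $h(\rho)=0$.

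Next we check that

$$a(\rho)>0\ \text{ and }\ b(\rho)>0\quad\Longleftrightarrow\quad l<\rho<u.\tag{11}$$

If $r_0,s_0>0$, this is immediate from (9). If $s_0\le0<r_0$, then $a(\rho)>0$ means $\rho>l$, which implies $b(\rho)>0$ because $l\ge1$. If $r_0\le0<s_0$, then $b(\rho)>0$ means $\rho<u$, which implies $a(\rho)>0$ because $u\le0$. By (5) there is no other case.

Lemma 3.1 now shows that (6) and (9) map the roots of $h$ in $(l,u)$ onto the solutions of (4). The map is one-to-one, since $\rho=r_p/s_p=1-s_d/r_d$ in (6). As (4) has exactly one solution, $h$ has exactly one root in $(l,u)$. In particular, this interval is nonempty. □

This completes the proof of the reduction. Root-finding methods also benefit from the properties of $h$ listed in [3, Theorem 4.5]. We obtain them in a slightly sharper form, with $h'>0$ in place of strict increase.

**Theorem 4.2.** *Let $v_0\in\mathcal F$. The function $h$ is smooth, and on $(l,u)$ it satisfies*

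$$q\,h'=e^{\rho}\Big(\big(1+(1-\rho)^2\big)a+b\Big)+e^{-\rho}\Big(a+(1+\rho^2)\,b\Big)>0,\tag{12}$$

*where $q$, $a$ and $b$ are evaluated at $\rho$. Hence $h$ is strictly increasing on $(l,u)$ and changes sign there, at a simple root.*

*Proof.* Smoothness follows from $q>0$. Differentiating (10) gives

$$a'+(1-\rho)b'=b,\qquad \rho a'+b'=-a,$$

which is the same linear system with $(b,-a)$ in place of $(s_0,r_0)$. By (9), therefore,

$$qa'=(1-\rho)a+b,\qquad qb'=-a-\rho b.$$

Substitution in $h'=(a+a')e^\rho+(b-b')e^{-\rho}$ yields the identity in (12), and every term is positive by (11). Since $h$ has a root in the open interval by Theorem 4.1, it is negative to the left of that root and positive to the right. □

## 5 Conclusion

For $v_0\in\mathcal F$, the equation $h(\rho)=0$ on $(l,u)$ is the Moreau system written in other coordinates, and it inherits existence and uniqueness from that system. The change of coordinates requires only a sign check, the equality case of $e^x\ge1+x$, and a $2\times2$ linear system. Differentiating the same linear system shows that the root is simple. In exact arithmetic, Newton's method therefore converges to it at least quadratically from every sufficiently close starting point.
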